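# Adaptive Regret over Changing Sets with Two Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-free methods for online convex optimization can access the feasible set through a membership oracle. Lu, Brukhim, Gradu and Hazan obtained regret $\tilde O(\kappa\sqrt{|I|})$ on every interval $I$ from $\tilde O(d)$ membership queries per round, where $d$ is the dimension and $\kappa$ is the asphericity of the set. They asked whether fewer queries suffice.

We show that two queries per round suffice, at an additive cost, even if an adversary replaces the feasible set in every round. Our algorithm is always feasible. On every interval $I$ it has regret $\tilde O(\sqrt{|I|}+d^3)$ against all points that are feasible throughout $I$, with polylogarithmic dependence on $\kappa$. For strongly convex losses its adaptive regret is polylogarithmic in the horizon $T$. We prove that the term $d^3$ is optimal up to logarithmic factors, for any polylogarithmic number of queries per round. With one query per round the minimax regret is $\tilde\Theta(d^{3/2}\sqrt T)$, and strong adaptivity is impossible.

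## 1 Introduction

We study online convex optimization in a changing environment when the feasible set can only be accessed by testing whether a point belongs to it. Lu, Brukhim, Gradu and Hazan [LBGH23] showed that such tests are enough for near-optimal adaptive regret. Their algorithm penalizes infeasibility with the Minkowski regularization, whose gradient it estimates in each round from $\tilde O(d)$ queries. They left open whether this number can be reduced.

Our starting point is that their method stores no description of the set between rounds. It can therefore be run when the set changes along with the losses. For example, a sender choosing rates for $d$ flows may only be able to test whether they fit in the capacity currently left by other traffic. Adaptive regret suits this problem, because the comparator for an interval need only be feasible during that interval.

Changing sets make it much harder to save queries. For a fixed set, a bisection or a gradient estimate can be spread over many rounds. Here, answers from different rounds concern different sets, and a constant number of queries cannot even locate one boundary point accurately. We determine the minimax regret of this problem, including its dependence on the dimension.

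### 1.1 Summary of results

Let $\mathcal K_t$ be the feasible set of round $t$. Our algorithm works with the logarithm of its Minkowski regularization:

$$
\gamma_t(x)=\inf\{c\ge1: x/c\in\mathcal K_t\},\qquad \psi_t(x)=\log\big(1+T(\gamma_t(x)-1)\big).
$$

One membership query at a random scale gives a bounded, unbiased estimate of $\psi_t(x)$. Although $\psi_t$ is not convex, a Gaussian integration by parts turns this single bit into an ellipsoid update that makes progress in expectation. This yields three results.

- **Two queries (Theorem 5).** The regret on every interval is $\tilde O(\sqrt{|I|}+d^3)$. For $\lambda$-strongly convex losses it is $\tilde O(1/\lambda+d^3)$.
- **One query (Theorem 6).** The adaptive regret is $\tilde O(d^{3/2}\sqrt T)$.
- **Lower bounds (Theorem 7).** For $T\ge d^3$, both bounds for convex losses are optimal up to logarithmic factors. The first remains optimal with polylogarithmically many queries per round. The dimension terms arise already for one known linear loss and i.i.d. sets.

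We also show that randomization is necessary, and that strong adaptivity requires the second query.

| Algorithm | Feasible set | Calls per round | Regret (convex) | Adaptive? |
|---|---|---|---|---|
| [Mha22] | fixed | $\tilde O(1)$, MO | $\tilde O(\kappa\sqrt{dT})$ | no |
| [GK22] | fixed | $O(1)$ amortized, LOO | $O(T^{3/4})$ | yes |
| [LBGH23] | fixed | $\tilde O(d)$, MO | $\tilde O(\kappa\sqrt{\lvert I\rvert})$ | strongly |
| [Mha25] | fixed | $\tilde O(1)$, SO | $\tilde O(\sqrt{dT}+\kappa d)$ | no |
| Theorem 5 | changing | 2, MO | $\tilde O(\sqrt{\lvert I\rvert}+d^3)$, tight | strongly |
| Theorem 6 | changing | 1, MO | $\tilde O(d^{3/2}\sqrt T)$, tight | yes |

*Table 1. MO, SO and LOO stand for membership, separation and linear optimization oracles. On short intervals the bound of [LBGH23], which uses more queries, can be smaller than ours.*

### 1.2 Related work

Adaptive regret is due to [HS09], and its strong form to [DGS15], whose dyadic covering and weighting scheme we adapt. Strong adaptivity is impossible for multi-armed bandits [DGS15], and becomes possible with a second query [LZC+24]. We find the same distinction for membership queries.

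The use of the Minkowski functional with a membership oracle in online learning comes from [Mha22]. With constantly many linear optimization calls per round, regret $T^{3/4}$ is unavoidable in high dimension [WGKT26]. Offline optimization over one set takes $\tilde O(d^2)$ membership queries [LSV18], which is nearly optimal [Vem26]. Our lower bound shows that changing sets cost a further factor of $d$.

Work on adversarial constraints, such as [SV24, GK24], also competes with points that are feasible in all rounds. There the player observes values or gradients of constraint functions and may violate them. Here it observes only bits, and must stay feasible.

**Techniques from zeroth-order optimization.** Sampling from an adaptive ellipsoid underlies the second-order bandit algorithms of [LG23, FHLM24, BJLR26, HZ26]. The closest is [HZ26], which uses multiplicative rank-one updates and two exact gauge evaluations of a fixed set per round. Focus regions, and the use of negative regret to pay for leaving them, come from [BLE17]. Gaussian smoothing of a logarithm was used by [LV16] for star-convex functions.

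Our lower bound builds on Rajaraman and Han [RH26]. They hide a target behind a random linear map, and control the player through a partial trace of the posterior Fisher information. We use both ideas. To handle several adaptive queries to the same set, we add a matrix Hardy inequality and a log-determinant potential.

## 2 Preliminaries

In round $t=1,\dots,T$, an adversary chooses a loss $f_t$ and a closed convex set $\mathcal K_t\subset\mathbb R^d$. These may depend on earlier rounds, but not on the player's randomness in round $t$. The player queries $\mathcal K_t$, plays a point $x_t$, and then observes $f_t$. For every admissible sequence we require that, almost surely, $x_t\in\mathcal K_t$ for all $t$.

### 2.1 Adaptive regret

For an interval $I\subseteq[T]$, let $\mathcal K_I=\bigcap_{t\in I}\mathcal K_t$ and

$$
\mathrm{Regret}(I)=\sum_{t\in I}f_t(x_t)-\min_{u\in\mathcal K_I}\sum_{t\in I}f_t(u).
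$$

The adaptive regret is $\max_I\mathrm{Regret}(I)$. A bound is strongly adaptive if it scales with $|I|$ and depends only polylogarithmically on $T$. For a fixed set these are the usual definitions.

### 2.2 Membership oracles

A query $z$ in round $t$ is *accepted* if $z\in\mathcal K_t$ and *rejected* otherwise. The player may make $q$ queries per round, adaptively. It receives no other information about $\mathcal K_t$, even after the round. We assume exact answers and real arithmetic.

### 2.3 Assumptions

Let $\mathcal B$ be the Euclidean unit ball.

**Assumption 1.** There are known $r,D>0$ with $r\mathcal B\subseteq\mathcal K_t\subseteq D\mathcal B$ for all $t$. We write $\kappa=D/r$.

**Assumption 2.** Each $f_t$ is $G$-Lipschitz and $\lambda$-strongly convex on $D\mathcal B$, for known $G$ and $\lambda\ge0$. The case $\lambda=0$ is that of general convex losses. We write $\nabla f_t$ for a subgradient of norm at most $G$.

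As in [LBGH23], losses can thus be evaluated outside the feasible set. For the upper bounds we rescale so that $G=D=1$. Then $\gamma_t$ is convex and $\kappa$-Lipschitz [LBGH23], and $\psi_t$ is $T\kappa$-Lipschitz.

We write $\|x\|_A^2=x^\top Ax$, and $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides powers of $\log(2dT\kappa/\delta)$, where $\delta\in(0,1)$ is the failure probability.

## 3 A Projection-free Algorithm via Single Membership Queries

Fix a sufficiently large absolute constant $C_0$, and set

$$
L=C_0\log\frac{2dT\kappa}{\delta},\qquad F=dL^2,\qquad \sigma=\frac1{2\sqrt{FL}},\qquad \beta=\frac1{F^2L^4}.
$$

We have not optimized the powers of $L$.

---

**Algorithm 1: Base algorithm on an interval $J$**

*Input:* a target regret $R$. Set $\eta=dL/R$, $\mu=0$, $a=dL$ and $B=dL\cdot\mathrm{Id}$. Throughout, $A$ denotes the current value of $a\,\mathrm{Id}+B$.

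For each $t\in J$:

1. Propose $y_t=\mu/(1+2/T)$.
2. If asked to *probe*, draw independent $Z\sim N(0,\mathrm{Id})$ and $U\sim\mathrm{Unif}[0,L]$, and let $X=\mu+\sigma A^{-1/2}Z$. If $\|Z\|^2\le dL$, query the point
$$\frac{X}{1+(e^U-1)/T}.$$
3. Set $n_t=1$ if step 2 made a query and it was rejected. Otherwise set $n_t=0$.
4. If $n_t=1$, compute
$$P=A^{-1/2}BA^{-1/2},\qquad H=ZZ^\top-\mathrm{Id},\qquad s=Z/\sigma-\sigma(\|Z\|^2-d-1)PZ.$$
Set $\mu'=\mu-\beta A^{-1/2}s$, and then
$$B\leftarrow A^{1/2}(\mathrm{Id}+\beta H)P(\mathrm{Id}+\beta H)A^{1/2}.$$
5. If $n_t=0$, set $a\leftarrow a+\eta\lambda$, and then $\mu'=\mu-\eta A^{-1}\nabla f_t(\mu)$.
6. Set $\mu\leftarrow\arg\min_{x\in\mathcal B}\|x-\mu'\|_A$.

---

The algorithm is gradient descent in a metric that it learns from rejections. Its proposals may be infeasible, and the meta algorithm of Section 5 decides what to play. Step 6 involves only the known ball, and each round uses a constant number of $d\times d$ matrix factorizations.

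In step 4 we have $\beta\|H\|\le1/2$, so $B$ stays positive definite. Hence $0\prec P\prec\mathrm{Id}$ and $A\succeq dL\cdot\mathrm{Id}$ at all times. This lower bound on $A$ keeps the dimension out of the leading regret term.

### 3.1 Properties of the logarithmic Minkowski regularization

The first lemma relates a probe to $\psi_t$, and gives a substitute for convexity.

**Lemma 1.** *The following hold for a probe in round $t$.*

1. *Given $Z$ with $\|Z\|^2\le dL$, we have $\psi_t(X)\le L-1$, and the probability of rejection is $\psi_t(X)/L$.*
2. *If $y_t\notin\mathcal K_t$, then $\Pr(n_t=1)\ge 1/(3L)$.*
3. *For $u\in\mathcal K_t$ and almost every $x$, we have $\nabla\psi_t(x)^\top(x-u)\ge1-e^{-\psi_t(x)}$.*

We measure progress towards a point $u$ by the potential

$$
\Phi_u=\tfrac12\|u-\mu\|_A^2-\tfrac12\log\det B .
$$

Say that $u$ is *in focus* if $\|u-\mu\|_A^2\le F$. The next lemma is the main step of the upper bound.

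**Lemma 2.** *Suppose that $u\in\mathcal K_t$ is in focus at the start of a probing round $t$. Let $\Delta$ be the change of $\Phi_u$ in that round. Then, over the draw of $Z$ and $U$,*

$$
\mathbb E\exp\Big(n_t\Big(\Delta+\frac{\beta}{4L}\Big)\Big)\le1+\frac1T .
$$

Both proofs are in Appendix B. Lemma 2 says that a rejection lowers the potential by $\tilde\Omega(d^{-2})$ on average. We will see that the potential has range $\tilde O(d)$, which explains the term $d^3$. The lemma assumes no relation between the sets of different rounds.

## 4 Analysis of Algorithm 1

Fix a probing rate $p\in(0,1]$. For an interval $J$, define

$$
M=\frac{24L^2}{p},\qquad R_J=\frac{100\,d^3L^{12}}{p}+\begin{cases}\sqrt{L|J|}&\text{if }\lambda=0,\\ L/\lambda&\text{if }\lambda>0.\end{cases}
$$

We charge the base algorithm $M$ for each rejection. Against any comparator, it either has small regret on all of $J$, or very negative regret on a prefix of $J$.

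**Theorem 3.** *Run Algorithm 1 on $J=[t_0,t_1]$ with $R=R_J$. Suppose that each decision to probe is made before that round's $Z$ and $U$ are drawn. With probability at least $1-\delta/(8T)$, for every $u\in\mathcal K_J$ there is $\tau\in J$ such that*

$$
\sum_{t=t_0}^{\tau}\big(f_t(y_t)+Mn_t-f_t(u)\big)\le\Big(5-\frac L2\mathbf 1\{\tau<t_1\}\Big)R_J .
$$

*Proof.* Let $h=1/(2\sqrt d\,\kappa T)$ and $\mathcal U=h\mathbb Z^d\cap\mathcal B$, so that $|\mathcal U|\le(3/h)^d$. For $w\in\mathcal U$, let $\Delta_t^w$ be the change of $\Phi_w$ in round $t$. Let $\chi_t^w$ indicate that $w$ lies in $\mathcal K_t$ and is in focus at the start of round $t$. This indicator is determined before the round's randomness.

By Lemma 2 and Ville's maximal inequality for nonnegative supermartingales,

$$
\sum_{t=t_0}^{\tau}\chi_t^w n_t\Big(\Delta_t^w+\frac\beta{4L}\Big)\le dL\qquad\text{for all }\tau\in J,\ w\in\mathcal U,\tag{1}
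$$

except with probability $(3/h)^de^{1-dL}\le\delta/(8T)$. Assume (1) from now on.

Fix $u\in\mathcal K_J$. By convexity, $\mathcal K_J$ contains the ball of radius $1/(\kappa T)$ around $(1-1/T)u$. Let $u_0$ be a point of $h\mathbb Z^d$ nearest to this center, and let $u_j=u_0+he_j$ for $j\in[d]$. These $d+1$ points lie in $\mathcal U\cap\mathcal K_J$ and are within $2/T$ of $u$. Initially they are all in focus. Let $\tau$ be the first round after whose update one of them is out of focus, or $t_1$ if there is no such round.

At the start of round $\tau$ we have $h\sqrt{A_{jj}}=\|u_j-u_0\|_A\le2\sqrt F$. Since $B\preceq A$, Hadamard's inequality gives

$$
\log\det B\le d\log(4F/h^2)\le dL .
$$

One update adds at most $2\beta dL\le1$ to $\log\det B$. So $\Phi_{u_j}\ge\frac12\|u_j-\mu\|_A^2-dL$ after round $\tau$. Initially, $\Phi_{u_j}\le dL$.

Let $\mu_t$ be the value of $\mu$ at the start of round $t$. In a round with $n_t=0$, write $a_t$ for the updated value of $a$. Step 6 does not increase the $A$-distance to $u_j$, so

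$$
\begin{aligned}
\Delta_t^{u_j}&\le\frac{\eta\lambda}2\|\mu_t-u_j\|^2-\eta\nabla f_t(\mu_t)^\top(\mu_t-u_j)+\frac{\eta^2}{2a_t}\\
&\le-\eta\big(f_t(\mu_t)-f_t(u_j)\big)+\frac{\eta^2}{2a_t}.
\end{aligned}
$$

The terms $\eta^2/(2a_t)$ sum to at most $\eta^2|J|/(2dL)$ if $\lambda=0$, and to at most $\eta(1+\log T)/(2\lambda)$ if $\lambda>0$. In either case the sum is at most $dL$.

For the rounds with $n_t=1$ we use (1), in which $\chi_t^{u_j}=1$ for all $t\le\tau$. Telescoping the potential and dividing by $\eta$ gives

$$
\sum_{t=t_0}^\tau(1-n_t)\big(f_t(\mu_t)-f_t(u_j)\big)+\frac{\beta}{4L\eta}\sum_{t=t_0}^\tau n_t\le R_J\Big(4-\frac{\|u_j-\mu\|_A^2}{2dL}\Big),
$$

where $\mu$ and $A$ are the values after round $\tau$.

We have $\beta/(4L\eta)=R_J/(4d^3L^{10})\ge M+2$ and $f_t(\mu_t)-f_t(u_j)\le2$. So the left side is at least $\sum_{t=t_0}^\tau(f_t(\mu_t)+Mn_t-f_t(u_j))$. Replacing $\mu_t$ by $y_t$ and $u_j$ by $u$ costs at most $4\le R_J$ in total. Finally, if $\tau<t_1$, choose $j$ with $\|u_j-\mu\|_A^2>dL^2$. ∎

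## 5 Adaptive Regret Guarantees with One or Two Queries

Call $J\subseteq[T]$ *dyadic* if $J=[i2^k+1,(i+1)2^k]$ for integers $i,k\ge0$. There are at most $2T$ dyadic intervals, and each round lies in at most $1+\log_2T\le L$ of them.

Algorithm 2, stated in Appendix A, runs an instance of Algorithm 1 on each dyadic interval. We mark the variables of the instance on $J$ by a superscript. In each round, at most one instance probes. If a query remains, it is used to test the midpoint $\bar y_t$ of two randomly chosen proposals. The player plays $\bar y_t$ if it was accepted and $0$ otherwise, so it is always feasible.

Let $b_t$ indicate that $\bar y_t$ was queried and rejected. The following lemma is proved in Appendix B.

**Lemma 4.** *With probability at least $1-\delta/4$, for every dyadic $J=[t_0,t_1]$ and every $\tau\in J$,*

$$
\sum_{t=t_0}^\tau\big(f_t(\bar y_t)+b_t-f_t(y_t^J)-Mn_t^J\big)\le40R_J .
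$$

We state the two guarantees in the original units.

**Theorem 5.** *Under Assumptions 1 and 2, Algorithm 2 with $q=2$ and $p=1$ is always feasible. With probability at least $1-\delta$, every interval $I$ satisfies*

$$
\mathrm{Regret}(I)\le\begin{cases}C\,GD\big(\sqrt{L|I|}+d^3L^{13}\big)&\text{if }\lambda=0,\\[2pt] C\big(G^2L^2/\lambda+GD\,d^3L^{13}\big)&\text{if }\lambda>0.\end{cases}
$$

**Theorem 6.** *Under the same assumptions with $\lambda=0$, Algorithm 2 with $q=1$ and $p=\min\{1,\sqrt{d^3L^{13}/T}\}$ is always feasible. With probability at least $1-\delta$, its adaptive regret is at most $C\,GD\sqrt{d^3L^{13}T}$.*

*Proof of Theorems 5 and 6.* With probability at least $1-\delta/2$, the conclusions of Lemma 4 and Theorem 3 hold for all dyadic intervals. We claim that then

$$
\sum_{t\in J}\big(f_t(\bar y_t)+b_t-f_t(u)\big)\le45R_J\qquad\text{for all dyadic }J\text{ and }u\in\mathcal K_J.\tag{2}
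$$

We use induction on $|J|$. Take $\tau$ from Theorem 3 and add the inequality of Lemma 4. If $\tau=t_1$, this gives (2). Otherwise the rounds up to $\tau$ contribute at most $(45-L/2)R_J$. The remaining rounds split into at most $\log_2T$ shorter dyadic intervals, and $u$ is feasible on each of them. By induction they contribute at most $45R_J\log_2T\le LR_J/2$. This proves (2).

Every interval $I$ is a disjoint union of dyadic intervals, with at most two of each length. Summing (2) over them gives at most

$$
C\big(\sqrt{L|I|}+d^3L^{13}/p\big)\ \text{ if }\lambda=0,\qquad C\big(L^2/\lambda+d^3L^{13}/p\big)\ \text{ if }\lambda>0 .
$$

When $q=2$, the point $\bar y_t$ is always queried. Since $f_t(0)\le f_t(\bar y_t)+1$, we have $f_t(x_t)\le f_t(\bar y_t)+b_t$. Theorem 5 follows.

When $q=1$, each probing round costs at most $1$ more. A round is probing with conditional probability at most $p$. By a Chernoff bound there are at most $2pT+L$ such rounds, except with probability $e^{-L}\le\delta/2$. Substituting $p$ proves Theorem 6 if $p<1$. If $p=1$, the trivial bound $2T$ suffices. ∎

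## 6 A Matching Lower Bound

**Theorem 7.** *Let $\kappa\ge d^2$ and*

$$
N=\Big(\frac{d}{q+\log(2dT)}\Big)^3 .
$$

*For every randomized, always feasible algorithm with $q\ge1$ queries per round, there is an oblivious sequence of sets and linear losses, satisfying Assumptions 1 and 2, on which*

$$
\mathbb E\,\mathrm{Regret}([T])\ge c\,GD\min\{T,\sqrt T+N\}.
$$

*If $q=1$, the right side can be replaced by $c\,GD\min\{T,\sqrt{(1+N)T}\}$.*

Together with Theorems 5 and 6, this determines the minimax regret for $\kappa\ge d^2$:

$$
\tilde\Theta\big(GD\min\{T,d^{3/2}\sqrt T\}\big)\ \text{ for }q=1,\qquad\tilde\Theta\big(GD\min\{T,\sqrt T+d^3\}\big)\ \text{ for }2\le q\le\mathrm{polylog}(dT).
$$

The hard sets are cut out by random halfspaces whose normals are nearly orthogonal to a hidden subspace. Let $m=\lfloor d/2\rfloor$ and write $x=(x',x'')\in\mathbb R^m\times\mathbb R^m$. If $d$ is odd, the last coordinate enters only the norm constraint below.

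Let $W$ be an $m\times m$ standard Gaussian matrix with first row $\theta$, and let $\Lambda=\mathrm{diag}(1/m,1,\dots,1)$. Define the linear map

$$
\mathcal Mx=\Lambda\big(Wx'-\sqrt m\,x''\big).
$$

A *sample* is a vector $g=\mathcal M^\top\xi+m^{-2}\xi'$, where $\xi\in\mathbb R^m$ and $\xi'\in\mathbb R^{2m}$ are fresh standard Gaussian vectors.

In a *measurement round*, $k$ samples $g^1,\dots,g^k$ are drawn. An observer chooses orthonormal vectors $z_1,\dots,z_k\in\mathbb R^{2m}$ one at a time. After choosing $z_j$, it sees $z_j^\top g^1,\dots,z_j^\top g^k$.

**Lemma 8.** *Let $m\ge C$ and $100\log m\le k\le m/20$. After $n$ measurement rounds, the mutual information between $\theta$ and the observer's transcript is at most $\frac12+100nk^3/m^2$.*

The proof is in Appendix B. Informally, the first row of $\mathcal M$ is masked by the others until those have been learned. This requires about $m^2$ bits, and for small $k$ a round reveals only about $1/m$ of a bit.

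*Proof of Theorem 7.* The bound $cGD\sqrt T$ is classical for a fixed ball [Haz16]. We may therefore assume that $N$ exceeds a large constant. Set

$$
k=\lceil100(q+\log(2dT))\rceil,\qquad n=\lfloor10^{-6}(m/k)^3\rfloor .
$$

Then $m/k$ exceeds a large constant, and $n\ge cN$. We take $G=1$ and $D=2$.

**The instance.** The loss in every round is $f(x)=1-x''_1$, which is linear up to an irrelevant constant. Let $\mathcal K^0=\{x:\|x\|\le2,\ x_1''\le1\}$. In an ordinary round $\mathcal K_t=\mathcal K^0$. In an *attack* round we draw $k$ samples and set

$$
\mathcal K_t=\Big\{x\in\mathcal K^0:\ x^\top g^l\le\tfrac1{4\sqrt m}\ \text{ for all }l\le k\Big\}.
$$

Define $u$ by $u'=\sqrt m\,\theta/\|\theta\|^2$ and $u''=Wu'/\sqrt m$. Then $\mathcal Mu=0$ and $f(u)=0$. Moreover,

$$
\|u\|^2=1+\frac m{\|\theta\|^2}\Big(1+\frac{\chi^2_{m-1}}m\Big),
$$

where $\chi^2_{m-1}$ is a chi-square variable, so $\|u\|^2$ concentrates around $3$.

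Call the instance *valid* if $\|u\|\le2$, $\|W\|\le3\sqrt m$, and $\|\xi\|,\|\xi'\|\le2\sqrt m$ for all samples. By Gaussian concentration this has probability at least $1-CTke^{-cm}\ge0.9$.

On a valid instance, $u^\top g\le4m^{-3/2}$ and $\|g\|\le9m$ for all samples. So every $\mathcal K_t$ contains $u$ and the ball of radius $1/(36m^{3/2})\ge2/d^2$. Thus Assumption 1 holds, and the regret equals $\sum_tf(x_t)$, a sum of nonnegative terms. It suffices to show that, with constant probability, the instance is valid and this sum is large.

**Candidates.** Given its random seed and earlier answers, the algorithm in round $t$ is a binary decision tree of depth at most $q$. We extend it arbitrarily to histories that no admissible sequence produces. Call the at most $2^{q+1}$ queries and plays in this tree the *candidates* of the round.

A point is *high* if $x_1''>1/2$, and *low* otherwise. It is *lucky* if $\|x\|\le2$ and $\theta^\top x'>\sqrt m/4$. We need two facts.

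**(a)** *With probability at least $0.9$, no attack round has a candidate in $\mathcal K_t$ that is high and not lucky.*

If $x\in\mathcal K^0$ is high and not lucky, the first coordinate of $\mathcal Mx$ has magnitude at least $1/(4\sqrt m)$. Given $W$ and the past, $x^\top g^l$ is therefore a centered Gaussian with at least this standard deviation. So $x\in\mathcal K_t$ with probability at most $0.85^k$. A union bound gives failure probability at most $2^{q+1}T\cdot0.85^k\le0.1$.

**(b)** *If a run depends on $W$ only through $n$ measurement rounds, then with probability at least $0.9$ it has no lucky candidate.*

If $\theta$ were independent of the transcript, a lucky candidate would occur with probability at most $2^{q+1}Te^{-m/128}\le e^{-m/256}$. By Fano's inequality and Lemma 8, the true probability is at most

$$
\frac{256}{m}\Big(\log2+\frac12+\frac{100nk^3}{m^2}\Big)\le0.1 .
$$

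**General $q$.** Let every round be an attack round, and consider the first $\min\{T,n\}$ rounds. Each can be simulated by one measurement round, by orthonormalizing the queries as they arrive and padding to $k$ vectors. By (a) and (b), with probability at least $0.7$ the instance is valid and none of these rounds has a feasible high candidate. Each of these rounds then costs at least $1/2$, which proves the first bound.

**The case $q=1$.** We may assume that a query is made in every round. On a valid instance, a low query is almost surely followed by a low play. Indeed, replacing $\mathcal K_t$ by $\mathcal K_t\cap\{x''_1\le1/2\}$ would not change the answer, and the algorithm must also be feasible on that sequence.

Attack each round independently with probability $\alpha=\min\{1,\sqrt{n/T}\}$. Define a *shadow run* with the same seed and instance, as follows.

- In ordinary rounds, all queries are answered correctly.
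- In attack rounds, high queries are rejected without consulting the samples.
- In attack rounds, low queries are answered correctly, using one measurement round each. The run stops when it would need more than $n$ of these.

Facts (a) and (b) apply to the shadow run. So with probability at least $0.7$, the instance is valid and no attack round of the shadow run has a feasible high candidate. The real run then agrees with the shadow run until the latter stops.

Among the first $\lfloor n/(10\alpha)\rfloor$ low queries of the real run, the expected number that fall in attack rounds is at most $n/10$. With probability at least $0.9$, at most $n$ of them do. Also, by Chebyshev's inequality, with probability at least $0.9$ there are at least $\alpha T/2$ attack rounds.

All these events hold together with probability at least $1/2$. Suppose that they do. If the shadow run stops, the real run has made more than $n/(10\alpha)$ low queries, and each costs at least $1/2$. If it does not stop, every attack round costs at least $1/2$. In both cases the regret is at least $\min\{T,\sqrt{nT}\}/20$. ∎

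Two simpler bounds, proved in Appendix C, show that randomization and the second query are both needed in Theorem 5.

**Proposition 9.** *Let $\kappa\ge10$ and $d\ge C\log(2T)$. Every deterministic, always feasible algorithm with $q\le(d-1)/2$ has regret at least $GDT/4$ on some sequence.*

**Proposition 10.** *Let $q=1$, $G=D=1$, $\kappa\ge4$ and $\ell\in[T]$. For every always feasible algorithm, there is a sequence with $\frac12$-strongly convex losses on which either $\mathbb E\,\mathrm{Regret}([T])\ge T/(64\ell)$, or $\mathbb E\,\mathrm{Regret}(I)\ge\ell/32$ for some interval $I$ of length $\ell$.*

Taking $\ell\approx T^{1/4}$ rules out regret $\tilde O(\sqrt{|I|})$ with one query, even in fixed dimension. Taking $\ell\approx\sqrt T$ rules out adaptive regret $o(\sqrt T)$, even for strongly convex losses.

## 7 Conclusion

Two membership queries per round give strongly adaptive regret $\tilde O(\sqrt{|I|}+d^3)$, however the feasible set changes. This rate is optimal up to logarithmic factors, as is the rate $\tilde O(d^{3/2}\sqrt T)$ with one query. The lower bound uses changing sets, and does not show that $d^3$ is needed for a fixed set. We leave open the optimal additive term when the number of queries per round is a power of $d$.

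## A The Adaptive Regret Meta Algorithm

---

**Algorithm 2: Adaptive regret with $q\in\{1,2\}$ queries per round**

*Input:* a probing rate $p$. For each dyadic $J$, use an instance of Algorithm 1 with $R=R_J$, and set $w_J=1$ and $\epsilon_J=L/(20R_J)$. The instance is *active* in the rounds of $J$.

For $t=1,\dots,T$:

1. For active $J$, set $w_J\leftarrow e^{-L/|J|}w_J$. Let $\pi_t$ be the distribution on active intervals with $\pi_t(J)\propto\epsilon_Jw_J$.
2. Draw $J_1,J_2$ independently from $\pi_t$, and set $\bar y_t=(y_t^{J_1}+y_t^{J_2})/2$.
3. Independently, ask at most one active instance to probe, choosing each with probability $p/L$.
4. If $q=2$ or no instance was asked to probe, query $\bar y_t$.
5. Play $x_t=\bar y_t$ if it was queried and accepted. Otherwise play $x_t=0$.
6. Observe $f_t$ and update the active instances. For active $J$, set
$$\rho_t^J=f_t(\bar y_t)+b_t-f_t(y_t^J)-Mn_t^J,\qquad w_J\leftarrow w_Je^{\epsilon_J\rho_t^J}.$$

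---

The usual weighted average of all proposals is unsuitable here, because a proposal of tiny weight can make it infeasible. Sampling limits that risk. Averaging two samples retains enough of the gain from strong convexity.

## B Omitted Proofs

### B.1 Proof of Lemma 1

If $\|Z\|^2\le dL$, then $\|X\|\le1+\sigma\le2$. So $\gamma_t(X)\le2\kappa$ and $\psi_t(X)\le\log(2\kappa T)\le L-1$. The query is rejected exactly when $\gamma_t(X)>1+(e^U-1)/T$, that is, when $U<\psi_t(X)$. This proves the first claim.

If $y_t\notin\mathcal K_t$, then $\gamma_t(\mu)>1+2/T$. By convexity, at least one of the points $\mu\pm\sigma A^{-1/2}Z$ satisfies the same inequality, and there $\psi_t>\log3>1$. The event $\|Z\|^2\le dL$ is symmetric and has probability at least $2/3$. The second claim now follows from the first.

Finally, $\nabla\psi_t=Te^{-\psi_t}\nabla\gamma_t$ almost everywhere. Since $\gamma_t(u)=1$, convexity gives

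$$
T\nabla\gamma_t(x)^\top(x-u)\ge T(\gamma_t(x)-1)=e^{\psi_t(x)}-1 .
$$

Multiplying by $e^{-\psi_t(x)}$ proves the third claim. ∎

### B.2 Proof of Lemma 2

Let $\mu,A,P$ be the values at the start of the round. Put $v=A^{1/2}(u-\mu)$, so that $\|v\|^2\le F$. Define $H$ and $s$ by the formulas of step 4 for every $Z$, and let

$$
\phi(Z)=\psi_t(X),\qquad \Xi(Z)=\operatorname{tr}H-s^\top v-v^\top HPv .
$$

We show that a rejection changes the potential by about $-\beta\Xi$, and that $\Xi$ is positive on average over rejections.

**Integration by parts.** Let $\omega=1+\sigma Z^\top Pv$ and $V(Z)=\omega\,(Z-v/\sigma)$. Then $\operatorname{div}V=d\omega+\sigma Z^\top Pv-v^\top Pv$, and so

$$
Z^\top V-\operatorname{div}V=\|Z\|^2-d+\sigma(\|Z\|^2-d-1)Z^\top Pv-\frac{Z^\top v}{\sigma}-v^\top HPv=\Xi .
$$

The function $\phi$ is Lipschitz and $V$ is polynomial. Gaussian integration by parts and the chain rule therefore give the exact identity

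$$
\mathbb E[\phi\,\Xi]=\mathbb E[\nabla\phi^\top V]=\mathbb E\big[\omega\,\nabla\psi_t(X)^\top(X-u)\big].\tag{3}
$$

Define the events

$$
\mathcal E=\{\|Z\|^2\le dL\},\qquad\mathcal G=\mathcal E\cap\big\{|Z^\top v|\le\sqrt{FL},\ |Z^\top Pv|\le\sqrt{FL}\big\}.
$$

Gaussian and chi-square tail bounds give $\Pr(\mathcal G^c)\le e^{-L/4}$. On $\mathcal G$ we have $\omega\ge1/2$ and $\phi\le L-1$. By Lemma 1, almost surely on $\mathcal G$,

$$
\omega\,\nabla\psi_t(X)^\top(X-u)\ge\frac{1-e^{-\phi}}2\ge\frac{\phi}{2(1+\phi)}\ge\frac\phi{2L}.
$$

To control $\mathcal G^c$, note that $\psi_t$ is $T\kappa$-Lipschitz and vanishes at $u$, and that $\|X-u\|\le2+\|Z\|$. Hence the first and last integrands in (3) are at most $CT\kappa FL(1+\|Z\|)^4$ in absolute value. By Cauchy–Schwarz,

$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\,\phi\Big(\frac1{2L}-\Xi\Big)\Big]\le CT\kappa FLd^2e^{-L/8}.\tag{4}
$$

**The change of potential.** Step 6 can only lower $\Phi_u$. We may therefore let $\Delta$ denote the change that a rejection causes before that step. Write $E=\beta(HP+PH)+\beta^2HPH$. The new metric is $A^{1/2}(\mathrm{Id}+E)A^{1/2}$, so

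$$
\Delta=\tfrac12(v+\beta s)^\top(\mathrm{Id}+E)(v+\beta s)-\tfrac12\|v\|^2-\log\det(\mathrm{Id}+\beta H).
$$

On $\mathcal E$ we have

$$
\|H\|\le dL,\qquad\operatorname{tr}H^2\le F^2,\qquad\|s\|\le2\|Z\|/\sigma\le4F,\qquad\|E\|\le3\beta dL\le1 .
$$

These bounds give $|\Delta|\le C\beta F^2\le1/2$ on $\mathcal E$. Expanding the expression for $\Delta$,

$$
\Delta+\beta\Xi=\frac{\beta^2}2\big(\|s\|^2+v^\top HPHv+s^\top Es\big)+\beta s^\top Ev+\big(\beta\operatorname{tr}H-\log\det(\mathrm{Id}+\beta H)\big).
$$

The last bracket is at most $\beta^2\operatorname{tr}H^2$ in absolute value. On $\mathcal G$ we also have $\|Hv\|,\|HPv\|\le2F$, and hence $\|Ev\|\le5\beta F$. Thus, on $\mathcal G$,

$$
|\Delta+\beta\Xi|\le40\beta^2F^2,\qquad|\Xi|\le dL+\Big(2FL+\frac{dL}2\Big)+(FL+F)\le4FL .
$$

In particular $|\Delta+\beta/(4L)|\le5\beta FL\le1$. We use $e^x\le1+x+x^2$ for $|x|\le1$, together with $\beta F^2=L^{-4}$, to get

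$$
e^{\Delta+\beta/(4L)}-1\le-\beta\Xi+\frac\beta{4L}+\frac{40\beta}{L^4}+\frac{25\beta}{L^2}\le\beta\Big(\frac1{2L}-\Xi\Big)\qquad\text{on }\mathcal G.
$$

**Conclusion.** Given $Z$, the probability of rejection is $\mathbf 1_{\mathcal E}\phi/L$. By (4),

$$
\mathbb E\,e^{n_t(\Delta+\beta/(4L))}-1\le\frac\beta L\,\mathbb E\Big[\mathbf 1_{\mathcal G}\,\phi\Big(\frac1{2L}-\Xi\Big)\Big]+2\Pr(\mathcal G^c)\le CT\kappa d\,e^{-L/8}.
$$

This is at most $1/T$ when $C_0$ is large enough. ∎

### B.3 Proof of Lemma 4

We show that $\sum_Jw_J$, summed over all dyadic intervals, is a supermartingale. Condition on the past and on $f_t,\mathcal K_t$. For active $J$, write $\zeta_J=f_t(\bar y_t)-f_t(y_t^J)$.

We have $\epsilon_JM\le1/20$, so $|\epsilon_J\rho_t^J|\le1$. Also $(\rho_t^J)^2\le3(\zeta_J^2+b_t+M^2n_t^J)$. Therefore

$$
e^{\epsilon_J\rho_t^J}\le1+\epsilon_J\Big(\zeta_J+3\epsilon_J\zeta_J^2+2b_t-\frac M2n_t^J\Big).\tag{5}
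$$

Let $\nu$ be the mass that $\pi_t$ puts on infeasible proposals. Since $\mathcal K_t$ is convex, $\mathbb Eb_t\le2\nu$. By Lemma 1, $\mathbb En_t^J\ge p/(3L^2)$ whenever $y_t^J\notin\mathcal K_t$. Hence

$$
\sum_J\pi_t(J)\,\mathbb E\Big[2b_t-\frac M2n_t^J\Big]\le4\nu-\frac{Mp}{6L^2}\nu=0 .
$$

Next let $\mathcal V=\frac12\mathbb E\|y_t^{J_1}-y_t^{J_2}\|^2$. Strong convexity and the Lipschitz property give

$$
\sum_J\pi_t(J)\,\mathbb E\zeta_J\le-\frac{\lambda\mathcal V}4,\qquad\sum_J\pi_t(J)\,\mathbb E\zeta_J^2\le\sum_J\pi_t(J)\,\mathbb E\|\bar y_t-y_t^J\|^2=\frac{3\mathcal V}2 .
$$

Multiply (5) by the discounted weight $w_J$, sum over active $J$, and recall that $\pi_t(J)\propto\epsilon_Jw_J$.

- If $\lambda>0$, all $\epsilon_J$ are equal and at most $\lambda/20$. The quadratic terms are absorbed, because $3\cdot\frac\lambda{20}\cdot\frac32\le\frac\lambda4$.
- If $\lambda=0$, then $3\epsilon_J^2\zeta_J^2\le12\epsilon_J^2\le L/|J|$. The expected new active weight is at most $\sum_Jw_J(1+L/|J|)$, which is at most the active weight before the discount.

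So the total weight is a supermartingale, with initial value at most $2T$. By Ville's inequality, with probability at least $1-\delta/4$ it never exceeds $8T/\delta\le e^L$. The discounts of one instance multiply to at least $e^{-L}$. Hence $\epsilon_J\sum_{t=t_0}^\tau\rho_t^J\le2L$, which is the claim. ∎

### B.4 Proof of Lemma 8

By conditioning on its seed, we may assume that the observer is deterministic. We take $\Theta=\Lambda W$ as the parameter. For a density $\pi$ on $m\times m$ matrices, define the $m\times m$ matrix

$$
\mathcal F(\pi)=\mathrm{Id}+\mathbb E_\pi\big[(\nabla\log\pi)^\top\nabla\log\pi\big].
$$

For the prior, $\mathcal F=(m^2+m)\mathrm{Id}$.

Fix a round and condition on the earlier ones. Let $\pi,\pi^+$ be the posteriors before and after the round, and let $\mathcal F,\mathcal F^+$ be their matrices. Let $\nu_1\ge\dots\ge\nu_m>0$ be the eigenvalues of $\mathcal F^{-1/2}\mathcal F^+\mathcal F^{-1/2}$. We will prove that

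$$
\mathbb E\log\det\mathcal F^+-\log\det\mathcal F=\mathbb E\sum_i\log\nu_i\le\frac{200k^3}{m^2}.\tag{6}
$$

**The likelihood.** Let $O$ be the $k\times k$ matrix with entries $O_{jl}=z_j^\top g^l$. It determines $z_1,\dots,z_k$. Let $X'$ and $X''$ be the $m\times k$ matrices with columns $z_j'$ and $z_j''$, and put

$$
Y=\Theta X'-\sqrt m\,\Lambda X'',\qquad\Gamma=Y^\top Y+m^{-4}\mathrm{Id}.
$$

Multiplying the conditional Gaussian densities of the successive rows of $O$ gives the likelihood

$$
\mathcal L(O\mid\Theta)=(2\pi)^{-k^2/2}(\det\Gamma)^{-k/2}\exp\big(-\tfrac12\operatorname{tr}(O^\top\Gamma^{-1}O)\big).
$$

Write $\Gamma=R^\top R$, where $R$ is upper triangular with positive diagonal, and let $\Omega=R^{-\top}O$. Row $j$ of $\Omega$ is row $j$ of $O$, centered and scaled by its conditional mean and standard deviation given $\Theta$ and the earlier rows. So the entries of $\Omega$ are independent standard Gaussians, even though the $z_j$ are chosen adaptively. The score is

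$$
S=\nabla_\Theta\log\mathcal L=YR^{-1}(\Omega\Omega^\top-k\,\mathrm{Id})R^{-\top}X'^\top,\qquad\text{and}\qquad\|YR^{-1}\|\le1 .
$$

Because $\Gamma\succeq m^{-4}\mathrm{Id}$, for fixed $O$ the likelihood is a smooth, positive, bounded function of $\Theta$ with bounded score. Every posterior therefore has Gaussian tails and a score of at most linear growth. This justifies the integration by parts below. Also, $\Gamma$ is bounded locally in $\Theta$, uniformly in $O$. So we may differentiate $\int\mathcal L\,dO=1$ to get $\mathbb E[S\mid\Theta]=0$.

**The expected increment.** We have $\nabla\log\pi^+=\nabla\log\pi+S$, and therefore $\mathbb E\mathcal F^+=\mathcal F+\mathbb E[S^\top S]$. Define

$$
Q=\operatorname{tr}\big(\Gamma^{-1}X'^\top\mathcal F^{-1}X'\big)\le km^4 .
$$

The formula for $S$ gives $\operatorname{tr}(\mathcal F^{-1}S^\top S)\le\|\Omega\Omega^\top-k\,\mathrm{Id}\|^2Q$. This operator norm is at most $8k$ if $\|\Omega\|\le3\sqrt k$, and at most $\|\Omega\|^2$ otherwise. The standard bound $\Pr(\|\Omega\|>2\sqrt k+x)\le e^{-x^2/2}$ and Cauchy–Schwarz give

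$$
\mathbb E\sum_i(\nu_i-1)\le64k^2\,\mathbb EQ+Ck^3m^4e^{-k/4}\le64k^2\,\mathbb EQ+m^{-2}.\tag{7}
$$

**A matrix Hardy inequality.** Fix $O$, and consider the vector field $V(\Theta)=Y\Gamma^{-1}X'^\top\mathcal F^{-1}$. It is bounded, has bounded derivatives, and satisfies $\|V\mathcal F^{1/2}\|_{\mathrm F}^2\le Q$ in the Frobenius norm. Its derivative in a direction $E$ is

$$
(\mathrm{Id}-Y\Gamma^{-1}Y^\top)\,E\,X'\Gamma^{-1}X'^\top\mathcal F^{-1}-V\mathcal F\,E^\top V .
$$

The linear maps $E\mapsto C_1EC_2$ and $E\mapsto C_1E^\top C_2$ have traces $\operatorname{tr}C_1\operatorname{tr}C_2$ and $\operatorname{tr}(C_1^\top C_2)$ respectively. Since $\operatorname{tr}(Y\Gamma^{-1}Y^\top)\le k$, it follows that

$$
\operatorname{div}V\ge(m-k-1)Q .
$$

Let $\Pi$ be the orthogonal projection onto the column space of $\mathcal F^{-1/2}X'$. It has rank at most $k$, does not depend on $\Theta$, and satisfies $V\mathcal F^{1/2}\Pi=V\mathcal F^{1/2}$. Integration by parts under $\pi^+$ and Cauchy–Schwarz give

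$$
\begin{aligned}
(m-k-1)\,\mathbb E_{\pi^+}Q&\le-\mathbb E_{\pi^+}\big\langle V\mathcal F^{1/2},\,(\nabla\log\pi^+)\mathcal F^{-1/2}\Pi\big\rangle\\
&\le\big(\mathbb E_{\pi^+}Q\big)^{1/2}\big(\operatorname{tr}(\Pi\,\mathcal F^{-1/2}\mathcal F^+\mathcal F^{-1/2})\big)^{1/2}.
\end{aligned}
$$

Therefore

$$
\mathbb E_{\pi^+}Q\le\frac{\nu_1+\dots+\nu_k}{(m-k-1)^2}.\tag{8}
$$

**Proof of (6).** Let $\varepsilon=64k^2/(m-k-1)^2$, so that $\varepsilon\le80k^2/m^2\le1/5$. By (7) and (8),

$$
\mathbb E\sum_i(\nu_i-1)\le m^{-2}+\varepsilon\,\mathbb E\sum_{i\le k}\nu_i .
$$

Subtract $\mathbb E\sum_i(\nu_i-1-\log\nu_i)$ from both sides. Each summand is nonnegative, so on the right we may keep only those with $i\le k$. This gives

$$
\mathbb E\sum_i\log\nu_i\le m^{-2}+\mathbb E\sum_{i\le k}\big(1+\log\nu_i-(1-\varepsilon)\nu_i\big)\le m^{-2}+k\log\frac1{1-\varepsilon}.
$$

The right side is at most $m^{-2}+2k\varepsilon$, which proves (6).

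**From Fisher information to mutual information.** Let $\mathcal F_n$ be the matrix after $n$ rounds, and consider the posterior marginal of the first row $\theta/m$ of $\Theta$. Its score is a conditional expectation of the first row of the full score. So its Fisher information matrix is at most $\mathcal F_n$.

Stam's inequality [DCT91], after a linear change of variables, says that a density with Fisher information matrix $\mathcal I$ has entropy at least $\frac12\log\det(2\pi e\,\mathcal I^{-1})$. The prior entropy of $\theta/m$ is $\frac m2\log(2\pi e/m^2)$. By (6), the mutual information is therefore at most

$$
\frac12\,\mathbb E\log\det\frac{\mathcal F_n}{m^2}\le\frac m2\log\Big(1+\frac1m\Big)+\frac{100nk^3}{m^2}\le\frac12+\frac{100nk^3}{m^2}.\qquad∎
$$

## C Randomization and the Second Query Are Necessary

### C.1 Proof of Proposition 9

Take $G=1$, $D=2$ and $f_t(x)=-e_1^\top x$. Run the algorithm on the fixed set $\{x:\|x\|\le2,\ e_1^\top x\le1/2\}$. Let $P_t$ be the projection onto the subspace orthogonal to $e_1$ and to the queries of round $t$. Its rank is at least $(d-1)/2$.

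A uniformly random unit vector $\theta\perp e_1$ has $\|P_t\theta\|^2<1/4$ with probability at most $Ce^{-cd}$. So some $\theta$ satisfies $\|P_t\theta\|^2\ge1/4$ for all $t$. Define

$$
\mathcal K_t=\{x:\|x\|\le2,\ (e_1-2P_t\theta)^\top x\le1/2\}.
$$

These sets contain $\frac15\mathcal B$ and the point $e_1+\theta$. They give the same answers as the fixed set, so the algorithm makes the same plays, all with $e_1^\top x_t\le1/2$. Its regret is at least $T/2$. ∎

### C.2 Proof of Proposition 10

We adapt the bandit argument of [DGS15]. Let $f_t(x)=\frac14\|x-e_1\|^2$ and $\mathcal K(b)=\{x\in\mathcal B:e_1^\top x\le b\}$. For $b\in[0,1]$, the minimum of $f_t$ over $\mathcal K(b)$ is $(1-b)^2/4$.

First use $\mathcal K(1/2)$ in every round. Call a round a *test* if its query lies in $\mathcal K(1)\setminus\mathcal K(1/2)$. The set $\mathcal K(1/4)$ would also reject this query, so feasibility forces the play into $\mathcal K(1/4)$. A test therefore adds at least $1/16$ to the regret, and every other round adds a nonnegative amount.

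Suppose that the expected regret is less than $T/(64\ell)$. Then the expected number of tests is less than $T/(4\ell)$. There are at least $T/(2\ell)$ disjoint intervals of length $\ell$. So one of them, say $I$, contains no test with probability at least $1/2$.

Now replace the set by $\mathcal K(1)$ during $I$. Whenever $I$ contained no test, the run is unchanged, and its regret on $I$ is at least $\ell/16$. The regret on $I$ is always nonnegative, so its expectation is at least $\ell/32$. ∎
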